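# The Least Expansion Needed by Monotone Two-Bit Decoders for Column-Weight-Four LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study guaranteed error correction by quantized message passing on column-weight-four LDPC codes with unrestricted check degrees. We give a two-bit decoder that corrects any $t$ errors whenever all sets of up to $15t/\varepsilon$ variable nodes expand by a factor $7/3+\varepsilon$. Among monotone, time-invariant decoders with the min-sum check rule, $7/3$ is optimal for two bits. The optimal constant is $5/2$ for one bit, and it is also $5/2$ for the two-bit voting decoders of Sassatelli, Chilappagari, Vasic and Declercq.

We then find the greatest length that any set of expansion conditions can certify with $m$ checks. As the fixed number of errors grows, its exponent in $m$ tends to $5/3$ for the best such two-bit decoder, and to $3/2$ for the best one-bit or voting decoder. It is at most $6/5$ for the particular decoder analyzed by those authors. Finally, no symmetric message passing decoder, whatever its alphabet, guarantees seven errors at expansion $9/4$.

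## I. Introduction

Gallager [1] introduced low-density parity-check (LDPC) codes together with one-bit message passing decoders, and Richardson and Urbanke [2] analyzed larger message alphabets. Guarantees against worst-case errors usually rest on expansion.

For column weight $\gamma$, Sipser and Spielman [3] proved that bit flipping succeeds when small sets of variable nodes expand by more than $3\gamma/4$. Burshtein and Miller [4] carried the method over to message passing, and Feldman *et al.* [5] to linear programming. Viderman [6] lowered the requirement to $2\gamma/3-1/6$ with a combinatorial algorithm, and Chen *et al.* [7] enlarged the decoding radius above $3\gamma/4$. For $\gamma=4$, Viderman's constant is $5/2$. We know of no smaller published constant for the efficient correction of a number of errors proportional to the size of the expanding sets.

For column weight four, Chilappagari *et al.* [8] gave expansion conditions for correcting three errors with the Gallager B algorithm. Sassatelli *et al.* [9] introduced a class of two-bit voting decoders, indexed by triples $(C,S,W)$, and gave weaker conditions for the decoder $(2,2,1)$. Their paper raises three questions:

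- What are the conditions for more errors, and how do they depend on the number of message bits?
- What is the highest rate that such conditions allow, and does the second bit raise it?
- Are voting decoders representative of the best two-bit decoders, as their density evolution search suggested?

We address these questions when the number of errors is large. Our contributions are as follows.

(a) We give a two-bit decoder for which expansion above $7/3$ suffices. No monotone time-invariant two-bit decoder with the check rule of [9] does better. For one bit, and for the voting class, the exact constant is $5/2$.

(b) We determine the corresponding lengths over all sets of expansion conditions. With $m$ checks, their exponents in $m$ are $5/3$ and $3/2$. The exponent of the decoder $(2,2,1)$ is at most $6/5$, which is below that of Gallager B with threshold two.

(c) For monotone one-bit decoders and for voting decoders, we show that no criterion based on forbidden subgraphs exceeds the exponent $3/2$.

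(d) We show that no number of message bits brings the required expansion below $9/4$ when check degrees are unrestricted.

Several ingredients come from earlier work. Our decoder is a coarse form of normalized min-sum [10], and it resembles the linear-threshold decoders of Planjery *et al.* [11]. Their isolation assumption is close to a property that we derive from expansion, using a closure of the kind introduced by Hrushovski [12]. Tracing a wrong message backwards is related to the witnesses of Korada and Urbanke [13]. Lemma 4 adapts the rooted-tree count of Bukh and Conlon [14], and Section V uses graph covers in the manner of Koetter and Vontobel [15].

Section II defines the decoders. Section III gives the expansion requirements, and Section IV converts them into code lengths. Section V treats arbitrary alphabets. The failing configurations for Sections III and IV are constructed in the Appendix.

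## II. The class of decoders

In every Tanner graph below, each variable node has four distinct neighboring checks. The set of neighbors of a set $F$ of variables is $\mathcal N(F)$. The received bit $r_v$ is represented by $R_v=(-1)^{r_v}$.

A decoder has a finite alphabet $M=-M\subset\mathbb R$. In iteration $j$, variable $v$ sends $\omega_j(v,c)$ to check $c$, and $c$ replies with
$$\varpi_j(c,v)=\Big(\prod_{u\ne v}\operatorname{sign}\omega_j(u,c)\Big)\min_{u\ne v}|\omega_j(u,c)|,$$
where $u$ ranges over the neighbors of $c$. For four symbols this is the check rule of [9].

The first messages are $\omega_1(v,c)=\sigma_1R_v$, for a fixed $\sigma_1\ge0$. Afterwards,
$$\omega_{j+1}(v,c)=f(R_v;x_1,x_2,x_3),$$
where $x_1,x_2,x_3$ are the replies of the other three checks of $v$ in iteration $j$. The estimate of $v$ is $d(R_v;x_1,\dots,x_4)\in\{+1,-1\}$, computed from all four replies.

Both $f$ and $d$ are invariant under permutations of the messages, and change sign when all their arguments do. We may therefore assume that the all-zero codeword is sent. Decoding stops at the first estimate that is a codeword, and the errors are *corrected* if it stops at the all-zero word.

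In the absence of errors, all messages of iteration $j$ equal $\sigma_j$, where $\sigma_{j+1}=f(+;\sigma_j,\sigma_j,\sigma_j)$. By convention, a check of degree one replies $\sigma_j$.

**Definition 1.** A decoder is *monotone* if $f$ and $d$ are nondecreasing in every argument, including $R_v$.

For a monotone decoder and any symbol $y\ge0$,
$$f(+;y,y,-y)\ge0,\qquad d(-;-y,-y,-y,y)=-1. \tag{1}$$
Indeed, $f(+;y,y,-y)\ge f(-;y,-y,-y)=-f(+;y,y,-y)$, and the second statement follows in the same way.

The sequence $(\sigma_j)$ is then nonnegative and monotone. It thus equals a constant $\sigma$ for all $j\ge L$, for some $L\geq 1$. By induction, every message of iteration $j$ has magnitude at most $\sigma_j$, whatever the errors.

**Definition 2.** A monotone decoder is *undamped* if $f(+;\sigma,\sigma,-\sigma)=\sigma$.

The voting decoder $(C,S,W)$ of [9], with $C>0$ and $S\ge W>0$, has $M=\{\pm S,\pm W\}$ and $\sigma_1=W$. It forms the total $CR_v+x_1+x_2+x_3$ and sends its sign. The magnitude is $S$ if the total has magnitude at least $S$, and $W$ otherwise. The estimate is the sign of $CR_v+x_1+\dots+x_4$. Ties go to $R_v$.

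Every voting decoder is undamped, because the total for $(+;\sigma,\sigma,-\sigma)$ is $C+\sigma$. Clipped min-sum of any precision is undamped for the same reason. By (1), so is every monotone one-bit decoder.

We use two particular decoders. Both have $\sigma_1=3$, and both estimate a bit by the sign of $x_1+\dots+x_4$, with ties going to $R_v$. Write $x=x_1+x_2+x_3$.

- The decoder $D_1$ has $M=\{\pm3\}$ and sends $3\operatorname{sign}x$. It is Gallager B with threshold two, and it coincides with the voting decoder $(1,3,3)$.
- The decoder $D_2$ has $M=\{\pm3,\pm1\}$. It sends $3\operatorname{sign}x$ if $|x|\ge5$, and $\operatorname{sign}x$ otherwise.

Both are monotone. The decoder $D_2$ is not undamped, since two strong votes against one produce a weak message.

## III. Guaranteed error correction

**Definition 3.** A Tanner graph is an $(s,h)$-*expander* if $|\mathcal N(F)|\ge h|F|$ for every set $F$ of at most $s$ variables.

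**Theorem 1 (Sufficiency).** *Let $0<\varepsilon\le1$, $t\ge1$ and $s\ge15t/\varepsilon$. The decoder $D_2$ corrects every pattern of at most $t$ errors on every $(s,7/3+\varepsilon)$-expander. The decoder $D_1$ does so on every $(s,5/2+\varepsilon)$-expander. In both cases, at most $2+(20/\varepsilon)\ln(20t/\varepsilon)$ iterations are needed.*

**Theorem 2 (Necessity).** *Let $D$ be a monotone decoder, and suppose that one of the following holds:*

1. *$D$ is undamped and $h=5/2$;*
2. *$D$ has at most four symbols and $h=7/3$;*
3. *$D$ is the voting decoder $(2,2,1)$ and $h=14/5$.*

*Then for every $g$ there is a Tanner graph $T$ with an error pattern that $D$ never corrects, such that $|\mathcal N(F)|\ge h|F|$ for all $F$, and $|\mathcal N(F)|\ge3|F|+1$ whenever $0<|F|<g$.*

Theorem 1 makes no assumption on the girth or the check degrees. When $s$ is proportional to the length $n$, it gives $\Omega(n)$ corrected errors in $O(\log n)$ iterations. Theorem 2 is proved in Appendix A.

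*Proof of sufficiency.* We first confine the wrong messages to a small set, and then show that they die out there.

The *level* of a message $x$ is $(3-x)/2$, so that $3,1,-1,-3$ have levels $0,1,2,3$. A message has the wrong sign exactly when its level is at least two. Let $\lambda_j(v,c)$ be the level of $\omega_j(v,c)$, and put
$$\mu_j(v,c)=\max_{u\ne v}\lambda_j(u,c),$$
where an empty maximum is zero.

A check never replies with less than its smallest other input. Hence $\varpi_j(c,v)$ has level at most $\mu_j(v,c)$, and
$$\lambda_{j+1}(v,c)\le\psi\Big(\sum_{c'\ne c}\mu_j(v,c')\Big). \tag{2}$$
For $D_2$, the function $\psi$ is given by the following table.

| $z$ | $0,1,2$ | $3,4$ | $5,6$ | $\ge7$ |
|---|---|---|---|---|
| $\psi(z)$ | 0 | 1 | 2 | 3 |

For $D_1$, we have $\psi(z)=3$ if $z\ge6$, and $\psi(z)=0$ otherwise. For both decoders, $\psi(z)\ge1$ requires $z\ge3$, and $\psi(z)\ge2$ requires $z\ge5$.

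Let $E$ be the set of errors, and define
$$\delta(F)=|\mathcal N(F)|-(7/3+\varepsilon/2)|F|.$$
This function is submodular. It satisfies $\delta(E)\le5t/3$, and $\delta(F)\ge\varepsilon|F|/2$ when $|F|\le s$. Choose $X$ to minimize $\delta$ among the supersets of $E$ of size at most $s$. Then
$$|X|\le 10t/(3\varepsilon). \tag{3}$$

Put $\Delta(F)=\delta(F)-\delta(X)$. On supersets of $X$ of size at most $s$, the function $\Delta$ is nonnegative. Submodularity therefore gives
$$\Delta(F\cup F')\le\Delta(F)+\Delta(F')\qquad\text{if }X\subseteq F\cap F'\text{ and }|F\cup F'|\le s. \tag{4}$$

Call $F$ *cheap* if $X\subseteq F$, $|F|\le s$ and $\Delta(F)\le2/3$. A cheap set has at most $14t/(3\varepsilon)$ elements. Thus three cheap sets and one further variable together have at most $s$ elements.

**Lemma 1.** *Suppose that $v\notin X$ and $\lambda_j(v,c)\ge1$. Then $\lambda_j(v,c)=1$, and some cheap set contains $v$ and no other neighbor of $c$. In particular, $c\notin\mathcal N(X)$.*

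*Proof.* We use induction on $j$. For $j=1$ there is nothing to prove, since $v\notin E$.

For $j>1$, let $c_1,c_2,c_3$ be the other checks of $v$, and let $a_p=\mu_{j-1}(v,c_p)$. By (2), $a_1+a_2+a_3\ge3$.

If $a_p=0$ or $c_p\in\mathcal N(X)$, put $F_p=X$. Otherwise, a variable $u\notin X\cup\{v\}$ sent level $a_p$ to $c_p$. By induction $a_p=1$, and there is a cheap set $F_p$ in which $u$ is the only neighbor of $c_p$. In either case $v\notin F_p$.

Let $U=F_1\cup F_2\cup F_3$. Then $v\notin U$, and $c_p\in\mathcal N(U)$ whenever $a_p>0$. Let $n_0$ and $n_1$ count the zeros and ones among the $a_p$. Let $\chi=1$ if $c\notin\mathcal N(U)$, and $\chi=0$ otherwise. By (4),
$$0\le\Delta(U\cup\{v\})<\tfrac23n_1+n_0+\chi-\tfrac73. \tag{5}$$

Since $\sum a_p\ge3$, we have $n_0+\frac23n_1\le2$. So (5) forces $\chi=1$ and shows that $U\cup\{v\}$ is cheap.

If $\sum a_p\ge5$, then $n_0+\frac23n_1\le\frac43$, which contradicts (5). Hence $\lambda_j(v,c)=1$. ∎

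Now suppose that $\lambda_J(e_0)\ge2$ for some edge $e_0$ and some iteration $J$. We bound $J$ by tracing this message backwards.

Put $A_J=\{e_0\}$ and $B_J=\emptyset$. Given $A_{j+1}$ with $j\ge1$, consider each $(v,c)\in A_{j+1}$ and each other check $c'$ of $v$ with $\mu_j(v,c')>0$. Place $(v,c')$ in $B_j$. Also choose $u\ne v$ with $\lambda_j(u,c')=\mu_j(v,c')$, and place $(u,c')$ in $A_j$. By Lemma 1, every variable reached lies in $X$.

For $1\le k\le J$, give each edge $e$ an *in-label* and an *out-label*:
$$i_k(e)=\max\{\mu_j(e):j\ge k,\ e\in B_j\},\qquad o_k(e)=\max\{\lambda_j(e):j\ge k,\ e\in A_j\}.$$
Let $V_k\subseteq X$ be the set of variables with a positive out-label. For $k<J$, call $v\in V_k$ *settled* if $o_k=o_{k+1}$ on all its edges. The construction and (2) give three properties.

- **(P1)** If $i_k(e)>0$, then another edge at the same check has out-label at least $i_k(e)$. Also, another edge at the same variable has a positive out-label.
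- **(P2)** If $o_k(e)=1$, then another edge at the same check has a positive in-label. This uses $\lambda_J(e_0)\ge2$.
- **(P3)** If $v$ is settled, then $o_k(v,c)\le\psi\big(\sum_{c'\ne c}i_k(v,c')\big)$ for each of its checks $c$.

Fix $k<J$. An edge at $V_k$ with labels $(i,o)$ receives the following charge $\phi(i,o)$.

| | $o=0$ | $o=1$ | $o=2$ | $o=3$ |
|---|---|---|---|---|
| $i=0$ | 6 | 2 | 6 | 6 |
| $i=1$ | 4 | 3 | 4 | 5 |
| $i=2$ | 2 | 2 | 3 | 4 |
| $i=3$ | 0 | 1 | 2 | 3 |

Thus $\phi(i,0)=6-2i$, and $\phi(i,o)=3+o-i$ for $i,o\ge1$. By (P1), every edge with a nonzero label is an edge at $V_k$.

**Lemma 2.** *The charges at each check of $\mathcal N(V_k)$ add up to at least 6.*

*Proof.* Let $a$ be the largest out-label at the check, attained on an edge $e$ at $V_k$. By (P1), all in-labels at the check are at most $a$. If $a=0$, then $e$ has charge 6.

If $a=1$, then (P2) gives an edge $e'\ne e$ with in-label 1. The two charges total at least 6, unless $e$ has labels $(0,1)$ and $e'$ has labels $(1,1)$. In that case they total 5, and (P2) applied to $e'$ gives a third edge with in-label 1, whose charge is at least 3.

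If $a\ge2$, let $b$ be the in-label of $e$. If $b=0$, then $e$ has charge 6. Otherwise $e$ has charge $3+a-b$, and (P1) gives another edge with out-label at least $b$ and in-label at most $a$. The table shows that this edge has charge at least $3+b-a$. ∎

**Lemma 3.** *The charges at a settled variable add up to at most 14 for $D_2$, and at most 15 for $D_1$.*

*Proof.* For $D_1$, all labels are 0 or 3, and by (P3) at least two in-labels are 3. If exactly two are, these edges have out-label 0 and the total is 12. Otherwise the total is at most $3+3+3+6=15$.

For $D_2$, let $I$ be the sum of the four in-labels. By (P3), each edge has $o\le\psi(I-i)$, so $I\ge3$.

Define the *excess* of an edge as $\phi(i,o)-(6-2i)$. It equals $-4$ for labels $(0,1)$, equals $i+o-3$ when $i,o\ge1$, and is zero otherwise. The total charge is $24-2I$ plus the total excess. We must show that the total excess is at most $2I-10$.

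If $I=3$, every edge with $o>0$ has labels $(0,1)$. The total excess is at most $-4$.

If $I=4$, every edge with $o>0$ has labels $(0,1)$ or $(1,1)$, with excess $-4$ or $-1$. If $(1,1)$ occurs, (P1) gives a second edge with $o>0$. The total excess is therefore at most $-2$.

If $5\le I\le9$, the excess of an edge is at most $\max\{0,\,i+\psi(I-i)-3\}$. The next table lists these bounds. Its last column uses the fact that at most two in-labels equal 3.

| $I$ | $i=0$ | $i=1$ | $i=2$ | $i=3$ | total at most |
|---|---|---|---|---|---|
| 5 | 0 | 0 | 0 | 0 | 0 |
| 6 | 0 | 0 | 0 | 1 | 2 |
| 7 | 0 | 0 | 1 | 1 | 4 |
| 8 | 0 | 1 | 1 | 2 | 6 |
| 9 | 0 | 1 | 2 | 2 | 8 |

If $I\ge10$, each excess is at most $i$, and the total is at most $I\le2I-10$. ∎

Let $Z_k=\sum_e o_k(e)$, so that $Z_k\le12|V_k|$. At most $Z_k-Z_{k+1}$ variables of $V_k$ are unsettled, and each has total charge at most 24. Put $h=7/3$ for $D_2$ and $h=5/2$ for $D_1$. Expansion and Lemmas 2 and 3 give
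$$6(h+\varepsilon)|V_k|\le6|\mathcal N(V_k)|\le6h|V_k|+10(Z_k-Z_{k+1}).$$
Hence $Z_{k+1}\le(1-\varepsilon/20)Z_k$. Since $Z_J\ge2$ and $Z_1\le12|X|$, inequality (3) yields
$$J\le1+(20/\varepsilon)\ln(20t/\varepsilon).$$
In any iteration beyond this bound, all messages are positive and the estimate is the all-zero word.

It remains to exclude an earlier stop at a wrong codeword. A variable $v\notin X$ has at most one check in $\mathcal N(X)$, since otherwise $\Delta(X\cup\{v\})<0$. By Lemma 1, at least three of its replies are positive. The four replies thus have a nonnegative sum, and $v$ is estimated correctly.

Every estimate is therefore supported in $X$. Each nonempty $F\subseteq X$ has more than $2|F|$ neighbors, so some check meets $F$ exactly once. Hence $X$ supports no nonzero codeword. This proves Theorem 1. ∎

## IV. Asymptotic analysis

We now ask how long a code with $m$ checks can be, or equivalently how high its design rate $1-m/n$ can be. As in [8] and [9], the *expansion condition* $k\to\ell$ says that every set of $k$ variables has at least $\ell$ neighbors. The absence of 4-cycles is the condition $2\to7$.

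### A. Three errors

Both [8] and [9] require $2\to7$, $4\to11$, $5\to12$ and $6\to14$. The former adds $7\to16$ and $8\to18$, while the latter adds $8\to16$ and $9\to18$.

The condition $2\to7$ alone gives $n\le\binom m2/6$. Glock *et al.* [16, Theorem 1.1] construct $(1-o(1))\binom m2/6$ four-element subsets of an $m$-set such that any $k$ of them, for $2\le k\le9$, cover at least $2k+3$ points. These subsets satisfy both lists.

Both lists therefore allow the same length, $(1-o(1))m^2/12$. We show next that for more errors the choice of decoder changes the exponent.

### B. The highest rate allowed by expansion conditions

**Definition 4.** A set of expansion conditions *certifies $t$ errors* for $D$ if $D$ corrects all patterns of at most $t$ errors on every Tanner graph satisfying it. Let $n_D(m,t)$ be the greatest length of a Tanner graph with $m$ checks that satisfies some such set, or 1 if there is none. The *length exponent* of $D$ is
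$$\kappa(D)=\lim_{t\to\infty}\ \limsup_{m\to\infty}\frac{\ln n_D(m,t)}{\ln m}.$$

The conditions may be irregular in $k$, as they are in [9], and may depend on $m$.

**Theorem 3.**

*(a) There is an absolute constant $a>0$ such that, for $m\ge2$ and $45t\ln m\le m$,*
$$n_{D_2}(m,t)\ge\Big\lfloor\frac{a\,m^{5/3}}{(t\ln m)^{2/3}}\Big\rfloor,\qquad n_{D_1}(m,t)\ge\Big\lfloor\frac{a\,m^{3/2}}{(t\ln m)^{1/2}}\Big\rfloor.$$

*(b) Let $D$ and $h$ be as in Theorem 2. For every $\varepsilon>0$ there is a $t$ such that $n_D(m,t)<2t\,m^{4-h+\varepsilon}$ for all $m$.*

*In particular, $\kappa(D_2)=5/3$ and $\kappa(D_1)=3/2$.*

*Proof of (a).* Let $2<h\le3$ and $3s\le m$. Let each of $n$ variables choose four distinct checks uniformly and independently. For $k\le s$, the probability that some $k$ variables have fewer than $hk$ neighbors is at most
$$\Big(\frac{en}k\Big)^k\Big(\frac{em}{hk}\Big)^{hk}\Big(\frac{hk}m\Big)^{4k}\le\Big[500\,\frac ns\Big(\frac sm\Big)^{4-h}\Big]^k.$$
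For $n=\lfloor(s/1500)(m/s)^{4-h}\rfloor$, these probabilities sum to at most $1/2$. So an $(s,h)$-expander of this length exists.

Take $\varepsilon=1/\ln m$, which is below $1/2$ in the stated range, and $s=15t\ln m$. Let $h$ be $7/3+\varepsilon$ or $5/2+\varepsilon$. Since $(m/s)^{-\varepsilon}\ge1/e$, Theorem 1 gives the claim. ∎

Part (b) requires poorly expanding sets of every size in an arbitrary long code.

**Lemma 4.** *Let $0<\beta<1$, and let $q$ be a positive integer such that $\beta q$ is an integer. A Tanner graph with $m$ checks and $n\ge2k\,m^{1+\beta}$ variables has a set of $k$ variables with at most $(3-\beta)k+2q+1$ neighbors.*

*Proof.* Repeatedly delete a check of degree below $n/m$, together with its variables, where $n$ and $m$ keep their original values. Fewer than $n$ variables are deleted. In the remaining graph, every check has degree at least $2km^\beta$.

For each edge $(c,v)$, fix two distinct checks of $v$ other than $c$, called its *exit* and its *root*. Fix a check $c_0$. Consider the walks $v_1,\dots,v_q$ in which $v_j$ is a neighbor of $c_{j-1}$, consecutive variables differ, and $c_j$ is the exit of $(c_{j-1},v_j)$. There are at least $k^qm^{\beta q}$ such walks.

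Call step $j$ *marked* if $\lfloor\beta j\rfloor>\lfloor\beta(j-1)\rfloor$. There are $\beta q$ marked steps. Hence some $k^q$ walks agree on the root of $(c_{j-1},v_j)$ at every marked step. Together these walks use at least $k$ variables.

Count $c_0$ and the common roots first; they number at most $q+1$. Then follow the walks one after another, collecting their variables and counting the checks of these variables. Stop when $k$ variables have been collected.

A step is *new* if its variable has not been collected before. A new step adds at most three checks, and at most two if it is marked.

Consider a maximal run $i+1,\dots,j$ of new steps in one walk, other than the run in which we stop. If $j<q$, then $v_{j+1}$ was collected before $v_j$, so the exit $c_j$ had already been counted. The run therefore adds at most
$$3(j-i)-\big(\lfloor\beta j\rfloor-\lfloor\beta i\rfloor\big)-\mathbf 1_{\{j<q\}}\le(3-\beta)(j-i)$$
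checks. The last run adds at most $3(j-i)\le(3-\beta)(j-i)+q$ checks. Summing over the runs proves the lemma. ∎

*Proof of (b).* Choose a rational $\beta$ with $3-h<\beta<\min\{1,3-h+\varepsilon\}$, and choose $q$ as in Lemma 4. Take $g\ge(2q+1)/(\beta+h-3)$. Let $T$ be the graph of Theorem 2, and let $t$ be its number of variables.

Let $G$ have $m$ checks and $n\ge2tm^{1+\beta}$ variables, and let $k\le t$.

- If $k<g$, take $k$ variables of $G$ at a common check. This is possible because the average check degree exceeds $t$. These variables have at most $3k+1$ neighbors.
- If $k\ge g$, Lemma 4 gives $k$ variables of $G$ with at most $hk$ neighbors.

In both cases, $G$ has a $k$-set with no more neighbors than any $k$-set of $T$. Conditions with $k>t$ hold vacuously in $T$. Thus $T$ satisfies every expansion condition that $G$ satisfies. Since $D$ fails on $T$, no set of these conditions certifies $t$ errors. ∎

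Let $h(D)$ be the infimum of all $h$ such that, for every $t$, there is an $s$ for which $D$ corrects $t$ errors on all $(s,h)$-expanders. Table I collects the consequences of Theorems 1–3.

**Table I. Required expansion and length exponent.**

| Decoder | $h(D)$ | $\kappa(D)$ |
|---|---|---|
| Voting decoder $(2,2,1)$ | $\ge14/5$ | $\le6/5$ |
| Best monotone one-bit decoder ($D_1$) | $5/2$ | $3/2$ |
| Best voting decoder, or best undamped decoder of any precision ($D_1$) | $5/2$ | $3/2$ |
| Best monotone two-bit decoder ($D_2$) | $7/3$ | $5/3$ |

A second bit thus does raise the certified rate, as anticipated in [9]. No decoder in the voting class obtains this gain in the exponent.

### C. Other conditions on the Tanner graph

One might try to do better by forbidding individual trapping sets. Like girth and expansion, any such criterion is preserved when variables are deleted, that is, when the code is shortened. The next theorem, proved in Appendix B, shows that no criterion of this kind improves the exponent of an undamped decoder beyond $3/2$.

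**Theorem 4.** *Let $D$ be undamped and let $\varepsilon>0$. There are $t$ and $m_0$ with the following property. Every Tanner graph with $m\ge m_0$ checks and at least $m^{3/2+\varepsilon}$ variables has a set of at most $t$ variables on whose induced subgraph $D$ fails to correct some error pattern.*

## V. Decoders with larger alphabets

In this section the alphabet may be infinite, and the rules may depend on the iteration and the node degree. We drop monotonicity and allow any check rule. A decoder is *symmetric* if its rules are invariant under permutations of the incoming messages and satisfy the sign symmetries of [2]:

- Negating one input of a check negates its output.
- Negating all inputs of a variable, including $R_v$, negates its output and its estimate.

This class includes belief propagation, with ties resolved by the received bit.

**Theorem 5.** *For every $s$ there is an $(s,9/4)$-expander with a pattern of seven errors that no symmetric decoder corrects.*

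*Proof.* Let $K$ be the complete bipartite graph $K_{3,4}$. Let $\tilde K$ be a finite cover of $K$ with girth greater than $s$; every finite graph has such covers.

Take the vertices of the disjoint union of $K$ and $\tilde K$ as variables, and place a check of degree two on each edge. For each of the four vertices $p$ of degree three in $K$, add a *hub* check joined to $p$ and to all its lifts. Every variable now has four checks.

Consider a set of at most $s$ variables. Suppose its part in $K$ has $a$ vertices of degree three and $b$ of degree four. This part spans at most $\min\{3a,4b\}\le\frac{12}7(a+b)$ edges. It therefore has at least $\frac{16}7(a+b)$ neighbors, hubs included.

Its part in $\tilde K$, with corresponding counts $a'$ and $b'$, is a forest. It spans at most $\min\{a'+b',4b'\}\le\frac34a'+\frac74b'$ edges. Its neighbors other than hubs thus number at least
$$3a'+4b'-\tfrac34a'-\tfrac74b'=\tfrac94(a'+b').$$
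The two sets of checks are disjoint, so the graph is an $(s,9/4)$-expander.

Put errors on the seven vertices of $K$. We claim that every message into or out of a lifted vertex is the negative of the corresponding message at its image in $K$.

This holds for the first messages, and it is preserved at variables and at checks of degree two. At a hub, suppose that the lifts send $x$ and $p$ sends $-x$. The reply to $p$ is computed from $(x,x,\dots,x)$, and the reply to a lift from $(-x,x,\dots,x)$. These replies are opposite, which proves the claim.

A vertex and its lifts therefore have opposite estimates in every iteration. The estimate is never the all-zero word. ∎

For $s\ge14$ these codes have minimum distance greater than 14, so the failure is due to the decoder. The step from $5/2$ to $7/3$ is thus at least two thirds of the reduction that any message alphabet can provide when check degrees are unrestricted.

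## VI. Conclusion

For column weight four and monotone time-invariant decoders with the min-sum check rule, the least expansion needed is $5/2$ with one bit and $7/3$ with two bits. The corresponding exponents of the length certified by expansion conditions are $3/2$ and $5/3$. Passing below $5/2$ requires a decoder that weakens its output when strong inputs disagree, which voting and clipped min-sum do not do.

These results concern worst-case errors, and we make no claim about the waterfall region. Three questions remain open:

- whether time-varying or nonmonotone two-bit rules can pass below $7/3$;
- where in $[9/4,7/3]$ the limit for larger alphabets lies;
- whether Theorem 4 has an analogue with exponent $5/3$ for all monotone two-bit decoders.

## Appendix

Both proofs begin by driving a monotone decoder to saturation. Recall that $\sigma_j=\sigma$ for $j\ge L$.

**Lemma 5.** *Let $F_0\subseteq F_1\subseteq\dots\subseteq F_L$ be sets of erroneous variables. Suppose that, for $i<L$, every check of $\mathcal N(F_i)$ has even degree and has all its neighbors in $F_{i+1}$. Then in each iteration $j\le L$, every variable of $F_0$ sends and receives $-\sigma_j$ on all edges, and its estimate is wrong.*

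*Proof.* We show that every variable of $F_{L+1-j}$ sends $-\sigma_j$ on all edges in iteration $j$. This holds for $j=1$. If it holds for some $j\le L$, then every check of $\mathcal N(F_{L-j})$ replies $-\sigma_j$, because its degree is even. The variables of $F_{L-j}$ then send $-\sigma_{j+1}$. The estimates are wrong by (1) and monotonicity. ∎

### A. Proof of necessity (Theorem 2)

In each case we choose a simple graph $K$ of maximum degree at most four and girth at least $g$, such that
$$e(F)\le(4-h)|F|\quad\text{for every vertex set }F. \tag{6}$$
Here $e(F)$ counts the edges inside $F$. Regular graphs of any degree and arbitrarily large girth exist [17]. Their bipartite double covers also have perfect matchings.

Attach trees of depth $L$ to $K$ so that every vertex at distance less than $L$ from $K$ has degree four. Each new vertex brings one edge and $4-h\ge1$, so (6) still holds.

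Form $T$ by taking the vertices as variables, placing a check on each edge, and giving each leaf three checks of degree one. Then $|\mathcal N(F)|=4|F|-e(F)$. Both expansion claims follow, since fewer than $g$ vertices induce a forest.

Put every variable in error. By Lemma 5, the vertices of $K$ are estimated wrongly up to iteration $L$, and send $-\sigma$ in that iteration. It remains to show that some estimate stays wrong afterwards. A check on an edge simply forwards messages, and all later messages lie in $[-\sigma,\sigma]$.

**Case 1.** Let $K$ be cubic, so that $e(F)\le3|F|/2$. Suppose that all messages along edges of $K$ equal $-\sigma$. Each next message along such an edge is at most $f(-;-\sigma,-\sigma,\sigma)=-\sigma$. The messages along $K$ therefore never change, and by (1) every vertex of $K$ stays wrong.

**Case 2.** If $D$ is undamped, the graph of Case 1 suffices. Otherwise $0\le f(+;\sigma,\sigma,-\sigma)<\sigma$. There are then exactly two nonnegative symbols $W<S=\sigma$, and $f(+;S,S,-S)=W$.

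Put $y=S$ if $f(+;S,S,-W)=S$, and $y=W$ otherwise. In both cases, monotonicity and (1) give
$$f(+;S,S,-y)=W,\qquad f(+;y,y,-W)\ge y. \tag{7}$$

Obtain $K$ from a 4-regular graph by subdividing each edge of a perfect matching once. A set of $a$ original and $b$ subdividing vertices spans at most
$$\tfrac32a+\min\{a,2b\}\le\tfrac53(a+b)$$
edges, which is (6).

We claim that from iteration $L$ on, original vertices send at most $-y$, and subdividing vertices send at most $W$ along the edges of $K$. This is true in iteration $L$. Suppose it holds in some iteration.

- Each next message of a subdividing vertex along $K$ has one input at most $-y$. By (7), it is at most $f(+;S,S,-y)=W$.
- An original vertex receives three messages at most $-y$ and one at most $W$. By (7), each of its next messages is at most $f(-;-y,-y,W)\le-y$.

This proves the claim. Since $W\le y$, (1) shows that every original vertex stays wrong.

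**Case 3.** Here $\sigma=2$. Obtain $K$ by subdividing every edge of a cubic graph once. A set of $a$ original and $b$ subdividing vertices spans at most $\min\{3a,2b\}\le\frac65(a+b)$ edges, which is (6).

Suppose that along $K$ the original vertices send $-2$ and the subdividing vertices send at most $-1$. This holds in iteration $L$.

- For its next message along $K$, an original vertex has total at most $-2-1-1+2=-2$. It sends $-2$.
- A subdividing vertex has total at most $-2-2+2+2=0$. It sends a negative message, since ties go to the received bit.

The supposition therefore persists. The decision total at an original vertex is at most $-2-3+2<0$, so that vertex stays wrong. ∎

*Remark.* The proof uses no property of the replies of the degree-one checks beyond the general bound $\sigma_j$. The same errors remain uncorrected if $T$ is attached through these checks to any larger Tanner graph.

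### B. Proof of Theorem 4

We use the following consequence of the theorem of Naor and Verstraëte [18]. For every $\varepsilon>0$ there is a $k$ such that, for all large $p$, every list of at least $p^{3/2+\varepsilon/2}$ vectors of weight three in $\mathbb F_2^p$ has a nonempty sublist of at most $k$ vectors with sum zero.

Put $t=k3^L$, and let $n\ge m^{3/2+\varepsilon}$ be the number of variables, with $m$ large.

Call a check $c$ *blocked* if there is a set $Y_c$ of at most $4t$ other checks such that every neighbor of $c$ has a check in $Y_c$. As long as the current graph has a blocked check $c$, delete it together with its variables. Assign to each deleted variable a pair $\{c,c'\}$ of its checks, with $c'\in Y_c$. At most $4tm$ distinct pairs are used.

**Case 1: at least $n/2$ variables are deleted.** In the column of each deleted variable, replace its pair by one new coordinate indexed by that pair. This gives at least $n/2$ vectors of weight three in dimension $(4t+1)m$.

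Some nonempty set $E$ of at most $k$ of these vectors has sum zero. The original columns then also sum to zero, so $E$ supports a codeword. Keep only $E$ and put all of it in error. Every message of iteration $j$ is then $-\sigma_j$, and the decoder fails.

**Case 2: at least $n/2$ variables remain.** No check of the remaining graph is blocked. Select each check independently with probability $1/4$. For some outcome $B$, at least a fraction $27/64$ of the remaining variables have exactly one check in $B$.

Apply [18] to these columns with the coordinates in $B$ removed. We obtain a nonempty set $F_0$ of at most $k$ variables. Each has three checks outside $B$, and every check outside $B$ has even degree in $F_0$. At most $k$ checks have odd degree in $F_0$.

For $i<L$, form $F_{i+1}$ from $F_i$ as follows. For each check of odd degree in $F_i$, add one neighbor whose other three checks have not yet been used. Step $i$ adds at most $k3^i$ variables, so no more than $t$ variables and $4t$ checks are ever used. The required neighbors exist because no check is blocked.

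Keep only $F_L$ and put all of it in error. Lemma 5 applies, so the variables of $F_0$ are wrong up to iteration $L$ and send $-\sigma$ in that iteration.

The checks of $\mathcal N(F_0)\setminus B$ have even degree and have no neighbors outside $F_0$. If they receive only $-\sigma$, they reply $-\sigma$. Each next message into one of them then has two inputs equal to $-\sigma$, and so equals $-\sigma$ because $D$ is undamped.

Thus every variable of $F_0$ receives at least three replies $-\sigma$ in every later iteration. By (1), it is never corrected. ∎
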